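# How Accurately Tracking Data Can Separate Drift and Input Gain: Exact Limits for Gaussian Process Models on a Sinusoidal Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for feedback linearization with Gaussian process models often rest on separate error bounds for the drift $f$ and the input gain $g$. We determine how small these errors can be made for a given tracking cost during data collection. We assume squared exponential priors with polynomial means, equidistributed samples lying exactly on a sinusoidal reference, a gain that is positive there, and inputs chosen from earlier measurements. The cost $J_N$ is the summed squared error of the highest state derivative over $N$ samples, divided by the noise variance. For every input rule, $J_N$ times the relative posterior variance of $g$, averaged along the reference, is asymptotically at least $3$. The certainty-equivalent input attains this constant without added excitation, and at the least possible cost. For a cost of $(\log N)^p$ with $p\ge2$, the best constant is $2\lfloor p\rfloor-1$. On certainty-equivalent data and at a fixed feedback gain, the ultimate bound of Lederer et al. therefore decays at best logarithmically. The actual local tracking error is at most $N^{-1/2}$ up to logarithms if that gain is large enough.

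## I. INTRODUCTION

A feedback linearizing controller needs models of the drift $f$ and the input gain $g$, but measurements reveal only the sum $f+gu$. Gaussian process (GP) regression with a composite kernel nevertheless provides a posterior for each function [2]. Separating them requires different inputs at similar states, whereas good tracking calls for one input at each point of the reference.

Lederer, Capone, Umlauft and Hirche [1] bound the two posterior variances through an $M$-fill distance and insert them into an ultimate bound for the tracking error. Their conditions favor small inputs for learning $f$ and large inputs for learning $g$. With bounded inputs, their bound on the variance of $g$ stays above a positive constant for any amount of data. Later work covers more general systems [3], obtains vanishing tracking errors when the gain is known [4], and uses the joint variance of $f+gu$ for control design [5]. These works do not determine how small the separate variances can be.

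More is known for finitely many parameters. The errors of an adaptive scheme can suffice to estimate a slope [6]. Self-tuning regulators obey logarithm laws [8], and control and identification with an unknown gain were recently analyzed in [9]. Ziemann and Sandberg [10] bound the information in unexcited directions by the regret, and our lower bound starts from the same idea. Trade-offs between regret and estimation error have also been derived for bandit experiments, including rates over Hölder classes [11], [12]. In a GP model, however, ideal tracking leaves infinitely many directions unexcited, and one has to find out how many of them the prior suppresses.

Our contribution is the exact answer for squared exponential priors and causally chosen inputs, with samples on a sinusoidal reference like the one in [1]. Theorem 1 bounds the product of tracking cost and relative gain variance from below for all such inputs. Theorem 2 shows that the feedforward part of the control law in [1] attains the bound. The optimal constant is $3$ at the least possible cost. It steps through $5,7,\dots$ for larger polylogarithmic costs and depends on no hyperparameter. To our knowledge, these constants are new.

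The main tool is Lemma 3, which shows that only a fixed number of directions remains relevant. It was inspired by the theorem of Lyons and Zhai [13] that the zeros of certain Gaussian entire functions form uniqueness sets for the Fock space. The cost calculation adapts the least squares analysis of Lai and Wei [7], and the use of Bayesian martingales follows Kumar [14].

Section II states the assumptions, and Section III collects properties of the GP model. Section IV proves the bounds and applies them to the ultimate bound of [1]. Section V gives an example, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the system
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{d_x}=f(\mathbf x)+g(\mathbf x)u,\qquad d_x\ge2,$$
with reference $x_d(t)=A_0+A_1\sin(\Omega t)$, where $A_1,\Omega>0$. At the phase $\theta=\Omega t\in\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathbf x(\theta)$ be the reference state and $\nu(\theta)$ the $d_x$-th time derivative of $x_d$. We call $\mathbf x(\mathbb T)$ the orbit and set
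$$F(\theta)=f(\mathbf x(\theta))-\nu(\theta),\qquad G(\theta)=g(\mathbf x(\theta)),\qquad\Psi=(F,G).$$
The mean of $\varphi$ over $\mathbb T$ is $\langle\varphi\rangle$, and $\|\varphi\|_2^2=\langle|\varphi|^2\rangle$.

**Assumption 1.** The functions $f$ and $g$ are independent GPs. Their means $\hat f,\hat g$ are polynomials with $\hat g>0$ on the orbit. Their kernels are $s_{f,g}^2\exp(-\|\mathbf x-\mathbf x'\|^2/(2l_{f,g}^2))$ with $s_f,s_g,l_f,l_g>0$.

**Assumption 2.** Sample $n$ is taken at the state $\mathbf x(\theta_n)$ with an input $u_n$ and returns
$$y_n=\Delta_n+\omega_n,\qquad\Delta_n=F(\theta_n)+G(\theta_n)u_n.$$
The $\omega_n\sim\mathcal N(0,s^2)$, $s>0$, are independent of each other and of $f,g$. The phases are deterministic, and for some $C,\kappa>0$ and all $\varphi\in C^1(\mathbb T)$,
$$\Big|\frac1N\sum_{n\le N}\varphi(\theta_n)-\langle\varphi\rangle\Big|\le CN^{-\kappa}\|\varphi'\|_\infty.$$

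**Assumption 3.** The input $u_n$ is a function of $y_1,\dots,y_{n-1}$ and of auxiliary randomness that is independent of $f$, $g$ and the noise.

The phase condition holds for $\theta_n=n\vartheta$ with Diophantine $\vartheta/2\pi$, and for almost every sequence of independent uniform phases [15]. Assumption 2 describes an experiment in which the plant is returned to the reference before each sample. Assumption 3 makes the regression formulas of [1] the exact Bayesian posterior. Their variances $\sigma_f^2,\sigma_g^2$ are thus the least conditional mean squared errors of any estimator. We regard them as functions of $\theta$ after $N$ samples.

The number $\Delta_n$ is the amount by which $\dot x_{d_x}$ misses its reference value. This motivates the following definition.

**Definition 1.** The tracking cost with weight $\varphi$ is $J_N[\varphi]=s^{-2}\sum_{n\le N}\varphi(\theta_n)\Delta_n^2$, and $J_N=J_N[1]$.

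We ask how small $\sigma_f$ and $\sigma_g$ can be for a given $J_N$. The relevant scales are
$$m_N=\frac{\log N}{\log\log N},\qquad\Gamma_N=\frac{(\log N)^2}{\log\log N}.$$

The sign condition of [1] corresponds to the event $\mathcal E=\{\min G>0\}$, which has positive probability. A statement "on $\mathcal E$" refers to $P(\cdot\mid\mathcal E)$. Posteriors, expectations and martingales always refer to the unconditioned law.

Throughout, $C$ and $c$ are positive deterministic constants, and $\Xi$ is a random constant that is almost surely finite on $\mathcal E$. None depends on $N$, and all may change between lines. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

## III. GAUSSIAN PROCESS REGRESSION ON THE ORBIT

Let $H=H_f\oplus H_g$, where $H_f,H_g$ are the reproducing kernel Hilbert spaces of the kernels restricted to the orbit. For $\Phi=(a,b)\in H$, put
$$L_n\Phi=a(\theta_n)+b(\theta_n)u_n,\qquad\|\Phi\|_N^2=\|\Phi\|_H^2+s^{-2}\sum_{n\le N}(L_n\Phi)^2.$$
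By the Woodbury identity, the posterior covariance is the reproducing kernel for $\|\cdot\|_N$. Hence
$$\sigma_f(\theta)=\sup_{\|\Phi\|_N\le1}|a(\theta)|,\qquad\sigma_g(\theta)=\sup_{\|\Phi\|_N\le1}|b(\theta)|.\tag{1}$$

Let $\mu_N=(\mu_f-\nu,\mu_g)$ be the posterior mean of $\Psi$. It lies in $H$ by Lemma 1(iv) below. Given the past, the innovation $\iota_n=y_n-L_n\mu_{n-1}$ is centered Gaussian, with a variance $v_n\in[s^2,\,s^2+s_f^2+s_g^2u_n^2]$. Completing the square and taking the Cholesky factorization of the data covariance (see [16]) gives
$$\|\Phi-\mu_0\|_H^2+\sum_{n\le N}\frac{(y_n-L_n\Phi)^2}{s^2}=\|\Phi-\mu_N\|_N^2+\sum_{n\le N}\frac{\iota_n^2}{v_n},\tag{2}$$
$$\Lambda_N:=\sum_{n\le N}\log\frac{v_n}{s^2}=\log\det(\mathbf I+\mathsf L\mathsf L^*),\qquad\mathsf L\Phi=(L_n\Phi/s)_{n\le N}.\tag{3}$$
With $W_\Phi=aG-bF$, we also have
$$G(\theta_n)L_n\Phi=W_\Phi(\theta_n)+b(\theta_n)\Delta_n.\tag{4}$$
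So a direction of the form $h\Psi$, for which $W=0$, is visible in the data only through the errors $\Delta_n$.

Let $\mathcal T_j$ be the real trigonometric polynomials of degree at most $j$. They satisfy $\|h\|_\infty^2\le(2j+1)\|h\|_2^2$. The Dirichlet kernel $D_j\in\mathcal T_j$ has $D_j(0)=\|D_j\|_2^2=2j+1$. Assumption 2 and Bernstein's inequality give
$$\sum_{n\le N}h(\theta_n)^2=(1+o(1))N\|h\|_2^2\quad\text{uniformly in }h\in\mathcal T_{\lceil\log N\rceil}.\tag{5}$$

We also use the following strong law [7, Lemma 2]. If $\chi_n$ are martingale differences with bounded conditional variances and $c_n$ is predictable, then almost surely
$$\sum_{n\le N}c_n\chi_n=o\Big(\sum_{n\le N}c_n^2\Big)+O(1).\tag{6}$$

The remaining properties are expressed in the variable $w=e^{\mathrm i\theta}$. The orbit is an ellipse. In centered orthonormal coordinates of its plane, it reads $\mathbf z(w)=\mathbf vw+\bar{\mathbf v}/w$, where $\mathbf v,\bar{\mathbf v}$ form a basis of $\mathbb C^2$. We extend this formula to all $w\ne0$. Then $w$ and $1/w$ are linear functions of $\mathbf z(w)$, and $\|\operatorname{Im}\mathbf z(w)\|$ is comparable to $\big||w|-1/|w|\big|$. Define
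$$K_{f,g}(\mathbf z)=s_{f,g}^2e^{2\|\operatorname{Im}\mathbf z\|^2/l_{f,g}^2},\qquad\Phi^\circ=\Big(\frac a{\sqrt{K_f}},\frac b{\sqrt{K_g}}\Big),\qquad\mathbb A_r=\{1/r\le|w|\le r\},$$
where $K_f,K_g$ are evaluated at $\mathbf z(w)$ in $\Phi^\circ$. Define $\Psi^\circ$ in the same way.

**Lemma 1.** Under Assumption 1, $\Psi$ and every $\Phi\in H$ extend holomorphically to $w\ne0$, and the following hold.

(i) For $r\ge1$, we have $|\Phi|\le Ce^{Cr^2}\|\Phi\|_H$ and $|\Psi|+|\Psi'|\le\Xi e^{Cr^2}$ on $\mathbb A_r$. For $j\ge1$, the Fourier coefficients of $b$ and $W_\Phi$ of order at least $j$ have absolute sum at most $\Xi C^jj^{-j/2}\|\Phi\|_H$.

(ii) $\int|\Phi^\circ(w)|^2\,d^2w\le C\|\Phi\|_H^2$.

(iii) For each $r_0>1$, the vectors $\Psi^\circ(w)$ with $w\notin\mathbb A_{r_0}$ have uniformly bounded densities on $\mathbb C^2$.

(iv) Every $h\in\mathcal T_j$ lies in $H_f$ and $H_g$, with squared norm at most $C^{j+1}j!\,\|h\|_2^2$.

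(v) For fixed $k\ge0$, there are random linear maps $h\mapsto\Phi_h$ from $\mathcal T_k$ to $H$, depending on $N$, such that uniformly in $h$
$$\|\Phi_h\|_H^2=O_P(m_N^{k+1})\|h\|_2^2,\qquad\|\Phi_h-h\Psi\|_\infty=O_P(N^{-3})\|h\|_2.$$

*Proof.* We treat the first component, since the second is analogous. By [17], the Hilbert space of the kernel on the plane consists of the entire functions on $\mathbb C^2$ that are real on $\mathbb R^2$ and have finite squared norm $(\pi l_f^2)^{-2}\int_{\mathbb C^2}|a|^2/K_f$. It has the orthonormal basis
$$\psi_\alpha(\mathbf z)=s_fe^{-\mathbf z^T\mathbf z/(2l_f^2)}\frac{(\mathbf z/l_f)^\alpha}{\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^2.$$
Here $\sum|\psi_\alpha|^2=K_f$ and $\sum\psi_\alpha^2=s_f^2$. On the plane, $f=\hat f+\sum\xi_\alpha\psi_\alpha$ with independent standard normal $\xi_\alpha$. We identify each $a\in H_f$ with its extension of least norm.

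(i) The bound on $\Phi$ follows from $|a|^2\le K_f\|a\|^2$. The bound on $\Psi$ follows from $|\xi_\alpha|\le\Xi2^{|\alpha|}$, and Cauchy's estimate gives the bound on $\Psi'$. Cauchy's estimate on the circles of radius $j^{\pm1/2}$ bounds the coefficients of order $j$. Summing these bounds proves the last claim.

(ii) Apply the mean value inequality to $\mathbf z'\mapsto a(\mathbf z')\exp(2\mathrm i\operatorname{Im}(\mathbf z)^T(\mathbf z'-\mathbf z)/l_f^2)$. It gives
$$\frac{|a(\mathbf z)|^2}{K_f(\mathbf z)}\le C\int_{\|\mathbf z'-\mathbf z\|<1}\frac{|a|^2}{K_f}.$$
Since $w$ is linear in $\mathbf z(w)$, the set of $w$ with $\mathbf z(w)$ in a given unit ball has area at most $C$. Fubini's theorem proves the claim.

(iii) The real and imaginary parts of $F(w)$ are independent Gaussians with variances $(K_f\pm s_f^2)/2$. Outside $\mathbb A_{r_0}$, we have $K_f\ge(1+c)s_f^2$. Finally, $F$ and $G$ are independent.

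(iv) The function $h$ is the restriction of a real polynomial $\tilde h$ of degree at most $j$ with $|\tilde h(\mathbf z)|\le C^{j+1}(1+\|\mathbf z\|)^j\|h\|_2$. Write the ellipse as $\mathbf z^T\mathbf E\mathbf z=1$ with $\mathbf E\succ0$. Then $\tilde h(\mathbf z)e^{t(1-\mathbf z^T\mathbf E\mathbf z)}$ extends $h$. For small $t>0$, we have $|e^{-t\mathbf z^T\mathbf E\mathbf z}|^2/K_f\le Ce^{-c\|\mathbf z\|^2}$. Integration gives the bound.

(v) Let $n=\lceil8m_N\rceil$, and take $h\cdot(\hat f-\nu+\sum_{|\alpha|\le n}\xi_\alpha\psi_\alpha)$ as the first component of $\Phi_h$. It suffices to consider $h$ in a fixed basis of $\mathcal T_k$. The omitted terms have expected supremum at most $\sum_{j>n}C^j/\sqrt{j!}=N^{-4+o(1)}$. By (iv), $h(\hat f-\nu)$ has bounded norm.

Multiplication by $z_i$ maps $\psi_\alpha$ to $l_f\sqrt{\alpha_i+1}$ times the basis function with $\alpha_i$ raised by one. Hence the map $(\xi_\alpha)\mapsto h\sum_{|\alpha|\le n}\xi_\alpha\psi_\alpha\in H_f$ has norm $O(n^{k/2})$. Its rank is at most $2n+1$, because on the orbit the sum is a fixed function times an element of $\mathcal T_n$. The expected squared norm of the image is therefore $O(n^{k+1})$. ∎

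Part (v) indicates where the constants will come from. Multiplying $\Psi$ by the $k$-th harmonic costs at most about $m_N^{k+1}$ under the prior. This has to be compared with the information $J_N$ supplied by the data.

## IV. EXACT LIMITS ON THE SEPARATION OF DRIFT AND INPUT GAIN

### A. Lower Bounds for Arbitrary Inputs

We first show that some cost is unavoidable on every part of the orbit.

**Lemma 2.** Under Assumptions 1–3, every continuous $\varphi\ge0$ satisfies $J_N[\varphi]\ge(\langle\varphi\rangle-o_P(1))\Gamma_N$.

*Proof.* Assume $\langle\varphi\rangle>0$ and write $\varphi_n=\varphi(\theta_n)$. Let $\mathcal G_n$ be generated by $g$, the auxiliary randomness, and $F(\theta_i)+\omega_i$ for $i\le n$. By induction, $u_n$ is $\mathcal G_{n-1}$-measurable. Thus $\Delta_n=\epsilon_n+c_n$, where $c_n$ is predictable and
$$\epsilon_n=F(\theta_n)-E[F(\theta_n)\mid\mathcal G_{n-1}].$$
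The $\epsilon_n$ are the prediction errors of ordinary GP regression at deterministic points. They are jointly Gaussian, and the innovations $\epsilon_n+\omega_n$ are independent with bounded variances.

Apply (6) to $\epsilon_n+\omega_n$ in the filtration $\mathcal G_n$, and to $\omega_n$ in the filtration enlarged by $f$. Subtracting gives $\sum\varphi_nc_n\epsilon_n=o(\sum\varphi_nc_n^2)+O(1)$. Hence
$$\sum\varphi_n\Delta_n^2\ge\sum\varphi_n\epsilon_n^2-O(1).$$
The decomposition $\epsilon_n=(\epsilon_n+\omega_n)-\omega_n$ also shows that the covariance matrix of $(\epsilon_n)_{n\le N}$ has bounded operator norm. So the variance of $\sum\varphi_n\epsilon_n^2$ is at most $C$ times its mean. By Chebyshev's inequality, it suffices to bound this mean.

Fix $\eta\in(0,1)$ and let $j=\lfloor(1-\eta)m_n\rfloor$. By Lemma 1(iv), the function $a=D_j(\cdot-\theta_n)$ has $\|a\|_{H_f}^2\le(2j+1)n^{1-\eta+o(1)}$. Formula (1) with zero inputs and (5) give
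$$E\epsilon_n^2\ge\frac{(2j+1)^2}{\|a\|_{H_f}^2+s^{-2}\sum_{i<n}a(\theta_i)^2}=(1-\eta+o(1))\frac{2s^2m_n}n.$$
The weights $2m_n/n$ eventually decrease, and their sum is $(1+o(1))\Gamma_N$. Summation by parts and equidistribution yield $\sum\varphi_nE\epsilon_n^2\ge(1-\eta-o(1))s^2\langle\varphi\rangle\Gamma_N$. Let $\eta\to0$. ∎

**Theorem 1.** Under Assumptions 1–3, the following hold on $\mathcal E$.

(a) We have $J_N\ge(1-o_P(1))\Gamma_N$ and
$$J_N\,\langle\sigma_g^2/G^2\rangle\ge3-o_P(1).$$

(b) Let $k\ge1$ be a fixed integer. If a possibly random budget $\bar J_N\ge J_N$ satisfies $\bar J_N/m_N^{k+1}\to\infty$ in probability, then
$$\bar J_N\,\langle\sigma_g^2/G^2\rangle\ge2k+1-o_P(1).$$

(c) Uniformly on $\mathbb T$, we have $\sqrt{J_N}\,\sigma_f\ge|F|-o_P(1)$ and $\sqrt{J_N}\,\sigma_g\ge G-o_P(1)$.

*Proof.* The cost bound is Lemma 2 with $\varphi=1$. Since $\Gamma_N/m_N^2=\log\log N\to\infty$, the rest of (a) is (b) with $k=1$ and $\bar J_N=J_N$.

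On $\mathcal E$, we have $|u_n|\le\Xi(1+|\Delta_n|)$. Lemma 1(v) therefore gives
$$|L_n\Phi_h-h(\theta_n)\Delta_n|\le O_P(N^{-3})(1+|\Delta_n|)\|h\|_2.$$
Under the hypothesis of (b), it follows that uniformly in $h\in\mathcal T_k$,
$$\|\Phi_h\|_N^2\le J_N[h^2]+o_P(\bar J_N)\|h\|_2^2.\tag{7}$$
Taking $h=1$ and $\bar J_N=J_N$ in (7) and using (1) proves (c).

For (b), let the vector $\mathbf q(\theta)$ collect the orthonormal sine and cosine basis of $\mathcal T_k$, so that $\|\mathbf q(\theta)\|^2=2k+1$. Fix $\eta>0$ and set
$$\mathbf Q=J_N[\mathbf q\mathbf q^T]/\bar J_N+\eta\mathbf I.$$
Its eigenvalues are at least $\eta$, and $\operatorname{tr}\mathbf Q\le(2k+1)(1+\eta)$. For a given $\theta$, choose $h=\mathbf q(\cdot)^T\mathbf Q^{-1}\mathbf q(\theta)$. With probability tending to one, (7) gives $\|\Phi_h\|_N^2\le\bar J_Nh(\theta)$ for all $\theta$. By (1), uniformly in $\theta$,
$$\bar J_N\sigma_g^2(\theta)/G^2(\theta)\ge\mathbf q(\theta)^T\mathbf Q^{-1}\mathbf q(\theta)-o_P(1).$$
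The quadratic form has mean
$$\operatorname{tr}\mathbf Q^{-1}\ge\frac{(2k+1)^2}{\operatorname{tr}\mathbf Q}\ge\frac{2k+1}{1+\eta}.$$
Let $\eta\to0$. ∎

Theorem 1 concerns the posterior variances themselves. It therefore limits every upper bound on them, whichever measure of data density is used.

### B. Directions Left Undetermined by the Data

To match Theorem 1, we must show that no direction other than $h\Psi$ with $h\in\mathcal T_k$ contributes.

**Lemma 3.** Under Assumptions 1–3, the following hold on $\mathcal E$.

(a) For large $N$ and all $\Phi\in H$,
$$\|W_\Phi\|_\infty^2\le\Xi(1+J_N)\frac{\log N}N\|\Phi\|_N^2.$$

(b) Suppose that $J_N\le N^{1/4}$ with probability tending to one. Fix $k\ge0$ and $\eta\in(0,1/2)$, and let $R=(\log N)^{1/2-\eta}$. Then
$$\sup_{\|\Phi\|_N\le1}\ \min_{h\in\mathcal T_k}\|\Phi-h\Psi\|_\infty=O_P(R^{-k-2}).$$

*Proof.* Let $\|\Phi\|_N\le1$ and $W=W_\Phi$. All estimates and exceptional events below are independent of $\Phi$.

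By (4), $\sum_{n\le N}W(\theta_n)^2\le\Xi(1+J_N)$. By Lemma 1(i), $W$ is within $\Xi/N$ of its Fourier truncation $\tilde W$ at degree $\lceil\log N\rceil$. So (5) gives $\|\tilde W\|_2^2\le\Xi(1+J_N)/N$, and (a) follows. We prove (b) in four steps.

*Step 1: $W$ is small on $\mathbb A_R$.* By (a), we may assume that all Fourier coefficients of $W$ are at most $N^{-1/3}$. Put $j_0=\lceil(\log N)^{1-\eta}\rceil$. On $\mathbb A_R$, the Laurent terms of order at most $j_0$ contribute at most
$$(2j_0+1)R^{j_0}N^{-1/3}\le N^{-1/4}.$$
Since $R^2=o(j_0)$, Lemma 1(i) bounds the remaining terms by $\Xi\sum_{j>j_0}(CR/\sqrt j)^j\le\Xi2^{-j_0}$. Thus, for every fixed $T'$, with probability tending to one,
$$|W|\le e^{-T'R^2}\quad\text{on }\mathbb A_R.\tag{8}$$

*Step 2: $\Psi$ is not too small on $\mathbb A_R$.* By Lemma 1(i), there is a constant $T>0$ such that $|\Psi|+|\Psi'|\le e^{TR^2}$ on $\mathbb A_{2R}$ for large $N$. Fix $r_0>1$. Choose a net of mesh $e^{-3TR^2}$ in $\mathbb A_R\setminus\mathbb A_{r_0}$ with $O(R^2e^{6TR^2})$ points. By Lemma 1(iii), each of them satisfies $|\Psi|\le2e^{-2TR^2}$ with probability at most $Ce^{-8TR^2}$. A union bound and the bound on $\Psi'$ give
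$$|\Psi|\ge e^{-2TR^2}\tag{9}$$
on $\mathbb A_R\setminus\mathbb A_{r_0}$, with probability tending to one. On $\mathcal E$, the probability that $G$ has a zero in $\mathbb A_{r_0}$ tends to zero as $r_0\downarrow1$. Hence (9) holds on all of $\mathbb A_R$ with probability tending to one.

*Step 3: $\Phi$ is nearly a holomorphic multiple of $\Psi$.* Let $h_0=(a\bar F+b\bar G)/|\Psi|^2$. Direct calculation gives
$$|\Phi-h_0\Psi|=\frac{|W|}{|\Psi|},\qquad\bar\partial h_0=\frac{(a-h_0F)\overline{F'}+(b-h_0G)\overline{G'}}{|\Psi|^2}.$$
In particular, $|\bar\partial h_0|\le|W||\Psi'|/|\Psi|^3$. By the Cauchy–Pompeiu formula,
$$h_1(w)=h_0(w)-\frac1\pi\int_{\mathbb A_R}\frac{\bar\partial h_0(w')}{w-w'}\,d^2w'$$
is holomorphic inside $\mathbb A_R$. It satisfies $|h_1-h_0|\le2R\sup_{\mathbb A_R}|\bar\partial h_0|$. Using (9) and a large $T'$ in (8), we obtain
$$|\Phi-h_1\Psi|\le e^{-R^2}\quad\text{on }\mathbb A_R.\tag{10}$$

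*Step 4: $h_1$ has few harmonics.* Let $\mathbb S=\{R/2<|w|<R\}$. By (10),
$$|h_1|\le(|\Phi^\circ|+Ce^{-R^2})/|\Psi^\circ|.$$
The right side is invariant under $w\mapsto1/\bar w$, because $\Phi$, $\Psi$ and $\mathbf z$ are real on the unit circle. The function $|\cdot|^{-2}$ is locally integrable on $\mathbb C^2$, so Lemma 1(iii) gives $E|\Psi^\circ(w)|^{-2}\le C$ on $\mathbb S$. The Cauchy–Schwarz inequality and Lemma 1(ii) now yield
$$\int_{\mathbb S}\big(|h_1(w)|+|h_1(1/\bar w)|\big)\,d^2w\le C\Big(\int_{\mathbb S}|\Psi^\circ|^{-2}\,d^2w\Big)^{1/2}=O_P(R).$$
The area of $\mathbb S$ is $3\pi R^2/4$. So for some $r\in(R/2,R)$, the means of $|h_1|$ over the circles of radius $r$ and $1/r$ are $O_P(1/R)$. The Laurent coefficients of $h_1$ with index $\pm j$ are then at most $O_P(1/R)(2/R)^j$, uniformly in $j$.

Truncate $h_1$ at degree $k$, and let $h$ be the real part of the truncation on the unit circle. The omitted terms sum to $O_P(R^{-k-2})$. Since $\Phi$ and $\Psi$ are real there, (10) proves the claim. ∎

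### C. Inputs That Attain the Bounds

Consider the rule
$$u_n=\frac{\nu(\theta_n)+\zeta_n-\mu_f(\mathbf x(\theta_n))}{\mu_g(\mathbf x(\theta_n))},\tag{11}$$
where the posterior means use the first $n-1$ samples and $\zeta_n$ is a deterministic offset. For $\zeta_n=0$, this is the control law of [1] evaluated on the reference. The denominator is a rational function of $y_1,\dots,y_{n-1}$ that equals $\hat g>0$ when all innovations vanish. It is therefore nonzero almost surely.

**Theorem 2.** Let Assumptions 1 and 2 hold, and use (11) in one of the following cases.

- (I) $\zeta_n=0$, with $B_N=\Gamma_N$ and $k=1$.
- (II) $\zeta_n=s\sqrt{p(\log n)^{p-1}/n}$ for a real $p\ge2$, with $B_N=(\log N)^p$ and $k=\lfloor p\rfloor-1$.

Then on $\mathcal E$, in probability and uniformly on $\mathbb T$,
$$\frac{J_N}{B_N}\to1,\qquad B_N\sigma_g^2\to(2k+1)G^2,\qquad B_N\sigma_f^2\to(2k+1)F^2.$$

*Proof. Step 1: Consistency.* This step does not use $\mathcal E$. We claim that almost surely no nonzero $\Phi=(a,b)\in H$ has $\sup_N\|\Phi\|_N<\infty$.

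Suppose that such a $\Phi$ exists. Then $L_n\Phi\to0$. Every tail of the phases is dense, so $b\not\equiv0$. Choose a closed arc $I$ with rational endpoints on which $b$ has no zero. Along the samples with $\theta_n\in I$, the inputs and hence the $v_n$ are bounded. Moreover, (4) gives
$$\Delta_n=-(W_\Phi/b)(\theta_n)+o(1).$$
Under (11), we have $\Delta_n=\iota_n-\omega_n+\zeta_n$ with $\zeta_n\to0$. Apply (6) to $\iota_n/\sqrt{v_n}$ and to $\omega_n$, simultaneously for the countably many rational arcs. For each such arc $I'\subset I$, this gives
$$\sum_{n\le N,\ \theta_n\in I'}\Delta_n=o(N).$$
By equidistribution, $W_\Phi/b$ integrates to zero over every $I'$, so $W_\Phi=0$ on $I$. Now (4) implies $\sum_{\theta_n\in I}\Delta_n^2<\infty$. But by Lemma 2 and monotonicity, this sum is almost surely infinite for every rational arc. The claim follows.

Consequently, $\sigma_f,\sigma_g\to0$ uniformly, almost surely. Otherwise (1) would provide $\Phi^{(N)}$ with $\|\Phi^{(N)}\|_N\le1$ and sup norm bounded away from zero. A subsequence would converge weakly in $H$, and uniformly by equicontinuity. Its limit would be nonzero with $\|\Phi\|_M\le1$ for all $M$, contrary to the claim.

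Dominated convergence now gives $E\|\Psi-\mu_N\|_2^2\to0$. The conditional expectations of an integrable element of a separable Banach space converge almost surely in norm [18]. So $\mu_f$ and $\mu_g$ converge in $C^1$ on every closed ball, and their limits equal $f$ and $g$ on the orbit. On $\mathcal E$, it follows that $\sup_n|u_n|<\infty$ and $v_n\to s^2$.

*Step 2: Cost.* Put $\varepsilon_n=\Delta_n-\zeta_n=\iota_n-\omega_n$. Let $\Phi_1$ be given by Lemma 1(v) with $h=1\in\mathcal T_0$. For $\Phi=\Phi_1$, the left side of (2) equals $s^{-2}\sum\omega_n^2+O_P(m_N)$. Thus
$$\|\Phi_1-\mu_N\|_N^2+\sum\frac{\varepsilon_n^2+2\varepsilon_n\omega_n}{v_n}=\sum\Big(1-\frac{s^2}{v_n}\Big)\frac{\omega_n^2}{s^2}+O_P(m_N).$$
Apply (6) to $\omega_n$ and to $\omega_n^2-s^2$ in the filtration generated by $f,g$ and the past noise. Since $0\le1-s^2/v_n\le\log(v_n/s^2)$, we obtain
$$\|\Phi_1-\mu_N\|_N^2+\frac{1-o(1)}{s^2}\sum\varepsilon_n^2\le(1+o(1))\Lambda_N+O_P(m_N).\tag{12}$$

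By (4), $\mathsf L=\mathsf L_1+\mathsf L_2$, where
$$(\mathsf L_1\Phi)_n=\frac{W_\Phi(\theta_n)}{sG(\theta_n)},\qquad(\mathsf L_2\Phi)_n=\frac{b(\theta_n)\Delta_n}{sG(\theta_n)}.$$
By Lemma 1(i), $\mathsf L_1$ has norm at most $\Xi\sqrt N$ and lies within $\Xi\sqrt NC^jj^{-j/2}$ of an operator of rank at most $2j-1$. The same holds for $\mathsf L_2$ with $J_N$ in place of $N$. These statements bound the singular values of both operators.

We have $\mathsf L\mathsf L^*\preceq2\mathsf L_1\mathsf L_1^*+2\mathsf L_2\mathsf L_2^*$, and $\log\det(\mathbf I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. Hence (3) gives
$$\Lambda_N\le S(\Xi N)+S(\Xi J_N),\qquad S(t)=\log(1+t)+2\sum_{j\ge1}\log(1+tC^jj^{-j}).$$
As $t\to\infty$, the terms with $j>2m_t$ sum to $o(1)$. The others give
$$S(t)=2\sum_{j\le2m_t}(\log t-j\log j)_++O(m_t^2)=(1+o(1))\Gamma_t.$$

Bounded inputs imply $J_N\le\Xi N$, so $\Lambda_N=O(\Gamma_N)$. Since $\sum\zeta_n^2=O(B_N)$, (12) then gives $J_N=O_P(B_N)$. This in turn gives $S(\Xi J_N)=o_P(\Gamma_N)$. A second use of (12) yields
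$$s^{-2}\sum\varepsilon_n^2\le(1+o_P(1))\Gamma_N,\qquad\|\Phi_1-\mu_N\|_N^2=O_P(\Gamma_N).\tag{13}$$

We conclude that for every continuous $\varphi$,
$$J_N[\varphi]=(\langle\varphi\rangle+o_P(1))B_N.\tag{14}$$
By linearity, it suffices to check $0\le\varphi\le1$. In case (I), combine (13) with Lemma 2 for $\varphi$ and for $1-\varphi$. In case (II), summation by parts gives $s^{-2}\sum\varphi(\theta_n)\zeta_n^2=(\langle\varphi\rangle+o(1))B_N$, while $\sum\varepsilon_n^2=o_P(B_N)$ by (13). Since $\mathcal T_k$ has finite dimension, (14) is uniform over $\varphi=h^2$ with $h\in\mathcal T_k$ and $\|h\|_2=1$.

*Step 3: Lower bound on the variances.* In both cases $m_N^{k+1}=o(B_N)$. For $h=D_k(\cdot-\theta)$, (7) and (14) give $\|\Phi_h\|_N^2\le(2k+1+o_P(1))B_N$. Also $\Phi_h(\theta)=(2k+1)\Psi(\theta)+o_P(1)$. Formula (1) gives both lower bounds, uniformly in $\theta$.

*Step 4: Upper bound on the variances.* Set $p=2$ in case (I), so that $p<k+2$ in both cases. For all small $\eta>0$, the radius in Lemma 3 satisfies $R^{-k-2}=o(B_N^{-1/2})$. So every $\Phi$ with $\|\Phi\|_N\le1$ has an $h\in\mathcal T_k$ with
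$$\|\Phi-h\Psi\|_\infty=o_P(B_N^{-1/2}),\tag{15}$$
uniformly in $\Phi$.

Let $N'=\lfloor N^{1-\eta}\rfloor$. Lemma 3(a) gives $\sum_{n\le N'}W_\Phi(\theta_n)^2=o_P(1)$. By (4) and the triangle inequality, $J_{N'}[(b/G)^2]\le1+o_P(1)$. By (15), the same bound holds for $J_{N'}[h^2]$. We now apply (14) at $N'$ and use $B_{N'}/B_N\to(1-\eta)^p$ to get
$$B_N\|h\|_\infty^2\le(2k+1)B_N\|h\|_2^2\le\frac{2k+1}{(1-\eta)^p}+o_P(1).$$
Insert this and (15) into (1), and let $\eta\to0$. ∎

In case (I), the inputs approach the single curve $u=-F/G$, yet both functions are identified on the orbit. The errors made while learning supply the excitation. Because $m_N^2\ll\Gamma_N\ll m_N^3$, the harmonics $1$, $\cos\theta$ and $\sin\theta$ of the relative gain error each retain a variance of about $1/J_N$. The prior makes all higher harmonics negligible, which explains the constant $3$.

### D. Consequences for the Ultimate Error Bound

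We now freeze the model after $N$ samples and close the loop as in [1]. Let $\mathbf e$ be the tracking error and $r=[\boldsymbol\lambda^T\ 1]\mathbf e$, where $\boldsymbol\lambda$ contains Hurwitz coefficients. The control law is
$$u=\frac{\nu-k_cr-\boldsymbol\lambda^T\mathbf e_{2:d_x}-\mu_f(\mathbf x)}{\mu_g(\mathbf x)}.$$
Whenever [1, Theorem 2] applies, its ultimate bound $\bar e(\mathbf x)$ is by definition at least $\sqrt\beta\,\sigma_f(\mathbf x)/k_c$. Here $\beta$ is the confidence parameter of that theorem.

**Corollary 1.** Under Assumptions 1–3, the following hold on $\mathcal E$.

(a) For every input rule, whenever $\bar e$ is defined, uniformly on $\mathbb T$,
$$\bar e(\mathbf x(\theta))\ge\frac{\sqrt\beta\,(|F(\theta)|-o_P(1))}{k_c\sqrt{J_N}}.$$

(b) In case (I) of Theorem 2, there are random $k_c^*<\infty$ and $\varrho>0$, independent of $N$, such that for $k_c\ge k_c^*$ and $\|\mathbf e(0)\|\le\varrho$,
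$$\limsup_{t\to\infty}\|\mathbf e(t)\|=O_P\big(N^{-1/2}(\log N)^{5/2}\big).$$

*Proof.* Part (a) is Theorem 1(c). For (b), let $\gamma=g/\mu_g$ and $\delta=f-\nu+\gamma(\nu-\mu_f)$. Then
$$\dot r=\delta-\gamma k_cr+(1-\gamma)\boldsymbol\lambda^T\mathbf e_{2:d_x}.$$
On the reference, $\delta=-W_{\mu_N}/\mu_g$. Lemma 1(v) gives $\|W_{\Phi_1}\|_\infty=O_P(N^{-3})$. Lemma 3(a) and (13) give $\|W_{\mu_N-\Phi_1}\|_\infty^2=O_P(\Gamma_N^2\log N/N)$. So the maximum $\delta_N$ of $|\delta|$ along the reference has the order claimed in (b).

By the $C^1$ convergence in Step 1 of Theorem 2, there is a tube around the reference, independent of $N$, in which for large $N$
$$1/2\le\gamma\le2,\qquad|\delta|\le\delta_N+\Xi\|\mathbf e\|.$$
The vector $\tilde{\mathbf e}=\mathbf e_{1:d_x-1}$ obeys a linear system driven by $r$, with a Hurwitz matrix $\mathbf A$. Let $\mathbf A^T\mathbf P+\mathbf P\mathbf A=-\mathbf I$ and $V=\tilde{\mathbf e}^T\mathbf P\tilde{\mathbf e}+r^2$. In the tube,
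$$\dot V\le-\|\tilde{\mathbf e}\|^2-k_cr^2+\Xi|r|(\|\tilde{\mathbf e}\|+|r|)+2|r|\delta_N.$$
By Young's inequality, $\dot V\le-cV+\delta_N^2$ once $k_c$ exceeds a threshold depending on $\Xi$. For small $\delta_N$, a fixed sublevel set of $V$ inside the tube is therefore invariant, and $\limsup V\le\delta_N^2/c$ in it. ∎

On these data, the bound of [1] decays no faster than $\sqrt{\log\log N}/\log N$ at any phase with $F\ne0$, although the true error decays polynomially. The loss arises when the errors of $f$ and $g$ are bounded separately, so sharper estimates of $\sigma_f$ and $\sigma_g$ cannot remove it.

## V. EXAMPLE

Take $d_x=2$, $x_d(t)=2\sin t$, $\hat f=0$ and $\hat g=20$ as in [1], with $f,g$ drawn from the prior and data collected by (11). Theorem 2 gives the following asymptotic values for all length scales, signal variances and noise levels. By Theorem 1, no rule satisfying Assumption 3 achieves a smaller orbit average within the same budget.

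| Offset in (11) | Cost $J_N$ | Relative variance $\sigma_g^2/g^2$ |
|---|---|---|
| none | $(\log N)^2/\log\log N$ | $3\log\log N/(\log N)^2$ |
| $2\le p<3$ | $(\log N)^p$ | $3/(\log N)^p$ |
| $3\le p<4$ | $(\log N)^p$ | $5/(\log N)^p$ |
| $4\le p<5$ | $(\log N)^p$ | $7/(\log N)^p$ |

For comparison, the estimate behind [1, Corollary 1] uses $M$ samples within distance $\phi$ whose inputs satisfy $\underline u\le|u_n|\le\bar u$. It reads
$$\sigma_g^2\le s_g^2-\frac{s_g^4\underline u^2e^{-\phi^2/l_g^2}}{s_f^2+\bar u^2s_g^2+s^2/M}.$$
In every row, $U=\sup_n|u_n|$ is finite. The right side therefore stays above $s_f^2s_g^2/(s_f^2+U^2s_g^2)$ for all choices of $M$, $\underline u$ and $\bar u$. This constant bound can be improved to the rates in the table, and no further.

The table describes limits. Its first row neglects a term of relative order $1/\log\log N$, so it should not be read as a prediction for moderate $N$.

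## VI. CONCLUSION

For squared exponential priors and causally chosen inputs on a sinusoidal reference, we have determined how accurately drift and input gain can be separated at the least tracking cost and at costs $(\log N)^p$, $p\ge2$. The optimal constants are odd integers, and certainty equivalence with at most a vanishing offset attains them. At such costs, the separate errors decrease only logarithmically, which favors guarantees based on the joint variance of $f+gu$, as in [5]. Our proofs do not cover references with several harmonics or training states that leave the orbit, such as the high-gain data in the simulation of [1].
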